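# A short proof of the depth–width trade-off for interpolation in neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Álvarez-López, Hadj Slimane and Zuazua proved that, for $d\ge2$, a ReLU neural ODE of width $p$ can send any $N$ distinct points of $\mathbb R^d$ to any $N$ distinct targets with $2\lceil N/p\rceil-1$ switches. We give a proof with no induction on the data. Along the shear flows that they use, the displacement of a point does not depend on when each neuron is run. The weights can therefore be read off two broken lines, and the trade-off amounts to grouping the terms of a sum. The same bound follows for every locally Lipschitz non-polynomial activation. For ReLU, the shear lemma also gives a short proof of their transport theorem in a stronger form. In fixed dimension $d\ge1$, any compactly supported, absolutely continuous probability measure can be steered within $W_\infty$-distance $\varepsilon$ of the uniform measure on $[0,1]^d$ with $O(1+(p\varepsilon^d)^{-1})$ switches.

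**Keywords:** Neural ODEs, Depth, Width, Simultaneous controllability, Shears, Wasserstein distance

## 1. Introduction

The continuous-time counterpart of a residual network of width $p$ is the neural ODE

$$\dot{\mathbf x}=\sum_{i=1}^p\mathbf w_i(t)\,\sigma\big(\mathbf a_i(t)\cdot\mathbf x+b_i(t)\big),\qquad t\in(0,T),\tag{1.1}$$

where $\mathbf x,\mathbf w_i,\mathbf a_i\in\mathbb R^d$ and $b_i\in\mathbb R$. Unless stated otherwise, $\sigma(z)=\max\{z,0\}$. The control $\theta=(\mathbf w_i,\mathbf a_i,b_i)_{i=1}^p$ is piecewise constant. If it has $L$ discontinuities, or switches, then $L+1$ is the depth. The interpolation problem asks how large $L$ and $p$ must be for the flow to match prescribed points or measures.

Ruiz-Balet and Zuazua [3] interpolated $N$ points with $p=1$ and $O(N)$ switches. Álvarez-López, Hadj Slimane and Zuazua [1, 2] obtained $L=2\lceil N/p\rceil-1$ for every $p$. Both results need $d\ge2$, distinct inputs and distinct targets. The proof in [1] is the simplest that we know for this count. It uses shears, that is, neurons with $\mathbf w_i\perp\mathbf a_i$, to steer first $d-1$ coordinates and then the remaining one. Points are placed in succession, and the vanishing of $\sigma$ on a half-line protects those already placed.

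Other approaches do not give this count. The controllability theorems of [4, 5] treat more general families of fields. Biases that are affine in time are used in [6]. Constant controls are shown to suffice in [7], with a much larger width bound that depends on the geometry of the data.

Our aim is to simplify the proof in [1]. We keep its two families of shears and remove the successive placement of points. The key observation is that shears with a common normal vector add up, whether they are run together or one after another. Each of the two stages then becomes a static interpolation problem in one variable, in which $p$ does not appear.

The ingredients have precedents. Fitting data by a generic projection and a univariate ReLU sum appears in [8, Theorem 1]. Moving discrete sets by interpolating shears is classical in several complex variables [9]. For measures, we borrow the use of space-filling broken lines from work on generative networks [10, 11]. One-dimensional control results related to our Lemma 6 appear in [12] and [1, Lemma 13]. Monotone maps of one coordinate are combined with shears, at width one, in [13]. None of these results is assumed below.

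### 1.1. Roadmap

Section 2 states the results, for points and then for measures. Section 3 discusses them, and Section 4 contains the proofs. The proof of the main theorem consists of Lemma 5 and the first proof of Section 4.2.

### 1.2. Notation

- Subscripts label data and superscripts label coordinates. The canonical basis is $\mathbf e_1,\dots,\mathbf e_d$, and $\mathbf a^\perp=\{\mathbf u:\mathbf a\cdot\mathbf u=0\}$.
- $\Phi_T$ is the flow map of (1.1) at time $T$, and $\Phi_{T\#}\mu$ is the push-forward of a measure $\mu$.
- A *neuron* is a field $\mathbf w\,\sigma(\mathbf a\cdot\mathbf x+b)$. A *layer* is a time interval on which the control is constant.
- $\mathcal P^c_{ac}(\mathbb R^d)$ is the set of compactly supported, absolutely continuous probability measures.

## 2. Main results

### 2.1. Simultaneous control

Consider a dataset

$$\mathcal D=\{(\mathbf x_n,\mathbf y_n)\}_{n=1}^N\subset\mathbb R^d\times\mathbb R^d,\qquad \mathbf x_n\ne\mathbf x_m,\quad \mathbf y_n\ne\mathbf y_m\quad(n\ne m).\tag{2.1}$$

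**Problem.** Given $T$ and $p$, send every $\mathbf x_n$ to $\mathbf y_n$ by a single control with few switches.

The main theorem is [1, Theorem 1].

**Theorem 1.** *Let $N,p\ge1$, $d\ge2$ and $T>0$, and let $\mathcal D$ be as in (2.1). There is a piecewise constant control with*

$$L=2\lceil N/p\rceil-1$$

*switches such that $\Phi_T(\mathbf x_n)=\mathbf y_n$ for $n=1,\dots,N$.*

The hypotheses cannot be dropped, since flows are injective and scalar flows preserve order.

The construction splits each displacement $\mathbf y_n-\mathbf x_n$ into two parts, lying in two fixed generic hyperplanes. One shear supplies all the first parts, and another supplies all the second parts. Each shear is a sum of $N$ neurons, which we run $p$ at a time.

*Remark 1.* The $2N$ neurons are given by formula (4.1). Up to a common rescaling of time, they are the same for all $p$ and $T$. Within each shear they may be run in any order and in groups of any sizes, so layers of unequal widths are covered too.

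The argument never needs to keep a point at rest. It therefore dispenses with the sign conditions on $\sigma$ in [1, Remark 2] and applies, for instance, to $\tanh$.

**Corollary 2.** *Under the hypotheses of Theorem 1, let $\sigma:\mathbb R\to\mathbb R$ be locally Lipschitz and not a polynomial. Then some piecewise constant control with at most $2\lceil N/p\rceil-1$ switches interpolates $\mathcal D$.*

### 2.2. Transport control

We return to the ReLU activation. The measures $\mu(t)=\Phi_{t\#}\mu_0$ solve the continuity equation driven by the field in (1.1). Let $\mu_*$ be the uniform probability measure on $[0,1]^d$. For $1\le q\le\infty$, the distance $W_q(\mu,\nu)$ is the infimum of the $L^q(\gamma)$ norm of $|\mathbf x-\mathbf y|$ over all couplings $\gamma$ of $\mu$ and $\nu$.

**Problem.** Given $\mu_0$, $T$, $p$ and $\varepsilon$, achieve $W_q(\mu(T),\mu_*)<\varepsilon$ with few switches.

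**Theorem 3.** *Let $d,p,m\ge1$ be integers, $T>0$, $\varepsilon>\sqrt d/m$ and $\mu_0\in\mathcal P^c_{ac}(\mathbb R^d)$. There is a piecewise constant control with*

$$L\le\big\lceil 2(m^d+d)/p\big\rceil$$

*switches such that $W_q(\mu(T),\mu_*)<\varepsilon$ for all $q\in[1,\infty]$.*

The control squeezes $\mu_0$ towards a segment, and then shears that segment onto a broken line that visits every cell of a grid.

Theorem 3 implies the transport theorem stated in [2] and in [1, Remark 8], whose formula presupposes $p\ge d$.

**Corollary 4.** *Let $p\ge d\ge1$, $T,\varepsilon>0$, $1\le q<d/(d-1)$ and $\mu_0\in\mathcal P^c_{ac}(\mathbb R^d)$. Then $W_q(\mu(T),\mu_*)<\varepsilon$ for some piecewise constant control with*

$$L\le\lceil 2d/p\rceil+\left\lceil\frac{M}{p-d+1}\right\rceil-1,\qquad M=\left(\frac{3^{1+d/q}\sqrt d}{\varepsilon}\right)^{\frac d{1+d/q-d}}.$$

## 3. Discussion

### 3.1. Conclusions

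For Theorem 1, the geometry is that of [1], and the simplification lies in the argument. We group the neurons rather than the data. As a result, there is no induction over batches of points, no tracking of positions from layer to layer, and no system to solve for the weights. No change of coordinates is made, and the two stages are instances of one lemma. This also explains the trade-off: for a shear, only the total number of neurons matters.

For measures, the construction itself is different. One monotone map and one shear replace the matching of two partitions into rectangles. This removes the restrictions $q<d/(d-1)$ and $p\ge d$. It also lowers the exponent of $1/\varepsilon$ from $d/(1+d/q-d)$ to $d$ when $q>1$.

### 3.2. Open questions

1. *Constant controls.* For $p\ge N$, Theorem 1 uses one switch. By [7], the switch can be removed at a larger width. We do not know whether width $O(N)$ always suffices for this.
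2. *The transport rate.* We prove no lower bound. Can the exponent $d$ in Theorem 3 be reduced, uniformly in $\mu_0$?

## 4. Proofs

### 4.1. Basic dynamics

We give every layer duration one. A control with $\ell$ such layers is transferred to $(0,T)$ by giving each layer duration $T/\ell$ and multiplying all $\mathbf w_i$ by $\ell/T$. This leaves the final flow map unchanged.

To *run* a list of $N$ neurons means to use the first $p$ in the first layer, the next $p$ in the second, and so on, padding the last layer with zero neurons. This takes $\lceil N/p\rceil$ layers.

**Lemma 5.** *Let $\mathbf a\in\mathbb R^d\setminus\{0\}$, let $s_1,\dots,s_N$ be distinct reals, and let $\mathbf u_1,\dots,\mathbf u_N\in\mathbf a^\perp$. There is a list of $N$ neurons whose run produces the map*

$$\mathbf x\mapsto\mathbf x+\mathbf f(\mathbf a\cdot\mathbf x),$$

*where $\mathbf f(s_n)=\mathbf u_n$ for all $n$ and $\mathbf f$ is affine between consecutive nodes $s_n$.*

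*Proof.* Label the nodes increasingly. Put $s_0=s_1-1$ and $\mathbf u_0=\mathbf v_0=0$, and define

$$\mathbf v_i=\frac{\mathbf u_i-\mathbf u_{i-1}}{s_i-s_{i-1}},\qquad \mathbf f(s)=\sum_{i=1}^N(\mathbf v_i-\mathbf v_{i-1})\,\sigma(s-s_{i-1}).\tag{4.1}$$

Then $\mathbf f(s_0)=0$ and $\mathbf f$ has slope $\mathbf v_i$ on $[s_{i-1},s_i]$, so $\mathbf f(s_n)=\mathbf u_n$.

Run the $N$ terms of $\mathbf f(\mathbf a\cdot\mathbf x)$. They take values in $\mathbf a^\perp$, so $\mathbf a\cdot\mathbf x$ is constant along every trajectory, and hence so is each term. Each term acts for one unit of time. The total displacement is therefore their sum, $\mathbf f(\mathbf a\cdot\mathbf x)$. ∎

### 4.2. Simultaneous control

*Proof of Theorem 1.* Choose $\mathbf a\neq0$ such that the numbers $\mathbf a\cdot\mathbf x_n$ are distinct, and $\mathbf a'\notin\mathbb R\mathbf a$ such that the numbers $\mathbf a'\cdot\mathbf y_n$ are distinct. Since $d\ge2$, each choice excludes only finitely many proper subspaces. The two hyperplanes $\mathbf a^\perp\ne\mathbf a'^\perp$ span $\mathbb R^d$, so we can write

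$$\mathbf y_n-\mathbf x_n=\mathbf u_n+\mathbf u_n',\qquad \mathbf u_n\perp\mathbf a,\quad\mathbf u_n'\perp\mathbf a'.$$

Lemma 5 for $(\mathbf a,\ \mathbf a\cdot\mathbf x_n,\ \mathbf u_n)$ sends each $\mathbf x_n$ to $\mathbf x_n+\mathbf u_n=\mathbf y_n-\mathbf u_n'$. Since $\mathbf a'\cdot(\mathbf y_n-\mathbf u_n')=\mathbf a'\cdot\mathbf y_n$, Lemma 5 for $(\mathbf a',\ \mathbf a'\cdot\mathbf y_n,\ \mathbf u_n')$ then sends this point to $\mathbf y_n$.

The two runs take $2\lceil N/p\rceil$ layers. Consecutive layers differ in their biases or in their normal vector, so there are exactly $2\lceil N/p\rceil-1$ switches. ∎

*Proof of Corollary 2.* Only (4.1) needs replacing. We use the theorem of [14]: if $\sigma$ is continuous and not a polynomial, the functions $s\mapsto\sigma(\lambda s+b)$, with $\lambda,b\in\mathbb R$, span a dense subspace of $C(E)$ for every compact $E\subset\mathbb R$.

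For $E=\{s_1,\dots,s_N\}$, it follows that $N$ of these functions form a basis of $C(E)\cong\mathbb R^N$. Hence there are $\mathbf w_i\in\mathbf a^\perp$ such that $\mathbf f(s)=\sum_{i=1}^N\mathbf w_i\sigma(\lambda_is+b_i)$ satisfies $\mathbf f(s_n)=\mathbf u_n$ for all $n$.

The second paragraph of the proof of Lemma 5 applies to this $\mathbf f$. The trajectories are piecewise affine in time, hence global, and they are unique because $\sigma$ is locally Lipschitz. The proof of Theorem 1 uses $\mathbf f$ only at the nodes, so it again yields $2\lceil N/p\rceil$ layers. ∎

### 4.3. Transport control

We need one more lemma, for motion along a line.

**Lemma 6.** *Let $d=1$, $c_1<\dots<c_N$ and $g_1<\dots<g_N$. There is a list of $N$ neurons whose run produces an increasing map $\varphi$ with $\varphi(c_i)=g_i$ for all $i$.*

*Proof.* Suppose first that $N\le p$. Fix any $c_0=g_0<\min\{c_1,g_1\}$ and consider the field

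$$V(s)=\sum_{i=1}^N w_i\,\sigma(s-\kappa_i),\qquad\kappa_i=\max\{c_{i-1},g_{i-1}\}.$$

Its flow fixes $(-\infty,g_0]$. We add the terms one at a time. Suppose the first $i-1$ terms send $c_j$ to $g_j$ in time one for all $j<i$. Scalar autonomous trajectories are monotone, so these trajectories stay in $(-\infty,\kappa_i]$, and the $i$-th term does not alter them.

To choose $w_i$, we may assume $c_{i-1}\le g_{i-1}=\kappa_i$; otherwise, exchange the $c$'s with the $g$'s and change the sign of the field. On $[\kappa_i,\infty)$, the first $i$ terms add up to $\beta+\lambda(s-\kappa_i)$. Here $\lambda=w_1+\dots+w_i$ is free, and $\beta\ge0$ is the final velocity of the trajectory from $c_{i-1}$. There are two cases.

- If $c_i>\kappa_i$, put $r=c_i-\kappa_i>0$ and $\tau=1$.
- Otherwise $c_{i-1}<c_i\le g_{i-1}$. Then $\beta>0$, and the trajectory from $c_i$ reaches $\kappa_i$ at a time $1-\tau<1$ independent of $\lambda$. Put $r=0$.

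In both cases, the trajectory from $c_i$ ends at

$$\kappa_i+re^{\lambda\tau}+\beta\int_0^\tau e^{\lambda t}\,dt.$$

As $\lambda$ ranges over $\mathbb R$, this takes every value in $(\kappa_i,\infty)$, including $g_i$.

If $N>p$, use one layer to place the first $p$ points. The flow is increasing, so the other points now lie in order to the right of $g_p$. Repeat with $g_p$ in the role of $g_0$. ∎

*Proof of Theorem 3.* Put $K=m^d$, and write $\mathbf x=x^{(1)}\mathbf e_1+\mathbf x'$ with $\mathbf x'\perp\mathbf e_1$.

**Step 1: Compression.** The first marginal of $\mu_0$ has compact support and no atoms. Hence there are $c_0<\dots<c_K$ such that each slab $C_k=\{c_{k-1}<x^{(1)}\le c_k\}$ has mass $1/K$. Lemma 6 gives $K+1$ neurons, acting on $x^{(1)}$ alone, whose run satisfies $\varphi(c_k)=k/K$.

For $\delta\in(0,1)$, append to this list the $2d-2$ neurons

$$\pm(\log\delta)\,\mathbf e_j\,\sigma(\pm x^{(j)}),\qquad j=2,\dots,d.\tag{4.2}$$

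In one unit of time, each multiplies $x^{(j)}$ by $\delta$ on one half-line, without interacting with the other neurons. So $\lceil(K+2d-1)/p\rceil$ layers produce the map

$$\mathbf x\mapsto\varphi(x^{(1)})\,\mathbf e_1+\delta\mathbf x'.$$

**Step 2: Shear.** Tile $[0,1]^d$ by closed cubes $Q_1,\dots,Q_K$ of side $1/m$, numbered in snake order. That is, go through the $m$ slices orthogonal to $\mathbf e_1$ from left to right, using the $(d-1)$-dimensional snake order alternately forwards and backwards.

Consecutive cubes touch, and the projection of $Q_k$ on the first axis contains $I_k=[(k-1)/K,\,k/K]$. Since cubes are products of intervals, we can choose $\mathbf u_0,\dots,\mathbf u_K\perp\mathbf e_1$ such that the points $\mathbf z_k=(k/K)\mathbf e_1+\mathbf u_k$ satisfy $\mathbf z_{k-1},\mathbf z_k\in Q_k$ for $1\le k\le K$.

Apply Lemma 5 to $(\mathbf e_1,\ k/K,\ \mathbf u_k)$, which takes $\lceil(K+1)/p\rceil$ layers. The curve $\Gamma(s)=s\mathbf e_1+\mathbf f(s)$ maps $I_k$ onto the segment $[\mathbf z_{k-1},\mathbf z_k]\subset Q_k$.

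**Step 3: Estimate.** Together, the two steps give

$$\Phi_T(\mathbf x)=\Gamma\big(\varphi(x^{(1)})\big)+\delta\mathbf x'.$$

Let $|\mathbf x|\le R$ on $\operatorname{supp}\mu_0$. Then $\Phi_T$ sends $C_k\cap\operatorname{supp}\mu_0$ to within $\delta R$ of $Q_k$. Since $\mu_0(C_k)=\mu_*(Q_k)=1/K$, the measure

$$\gamma=K\sum_{k=1}^K\Phi_{T\#}(\mu_0|_{C_k})\otimes\mu_*|_{Q_k}$$

couples $\mu(T)$ and $\mu_*$. It gives $W_q(\mu(T),\mu_*)\le\sqrt d/m+\delta R$ for every $q\in[1,\infty]$, which is less than $\varepsilon$ for small $\delta$. Finally,

$$L\le\left\lceil\frac{K+2d-1}p\right\rceil+\left\lceil\frac{K+1}p\right\rceil-1\le\left\lceil\frac{2(K+d)}p\right\rceil.\qquad∎$$

*Proof of Corollary 4.* If $\varepsilon>\sqrt d$, it suffices to contract $\mu_0$ towards the origin. The neurons (4.2), taken for $j=1,\dots,d$, do this in $\lceil2d/p\rceil$ layers.

Otherwise, let $\rho=\sqrt d/\varepsilon\ge1$ and $m=\lfloor\rho\rfloor+1\in(\rho,2\rho]$. The number $\eta=1+d/q-d$ lies in $(0,1]$, and $(1+d/q)/\eta=1+d/\eta\ge2$. Therefore

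$$2(m^d+d)\le4(2\rho)^d\le(9\rho)^d\le M.$$

Theorem 3 gives $L\le\lceil M/p\rceil$, which is at most the stated bound. ∎
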